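# Reaching Stable Marriage via Divorces is Easy for Almost All Complete Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A divorce, in the sense of Knuth, marries the two agents of a blocking pair and also marries their two former partners. Knuth asked whether divorces lead from every perfect matching to a stable one, and whether few divorces suffice. Counterexamples are known, and Chen proved that the associated decision problem is NP-hard for incomplete preferences. We show that both questions have a positive answer for almost all instances with complete strict preferences. If the lists of $n$ men and $n$ women are independent and uniformly random, then with probability tending to one, *every* perfect matching reaches a stable matching within $(1+o(1))n$ divorces. The leading constant is optimal, and the sequence can be found in randomized polynomial time. In the same model, with probability tending to one, almost all perfect matchings lie in one strongly connected component of the divorce digraph, from which every stable matching is reachable.

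## 1 Introduction

An instance of **Stable Marriage** consists of $n$ men and $n$ women, each of whom strictly ranks all agents of the other sex. Throughout, a *matching* is a perfect matching between the men and the women, unless we call it partial. A man and a woman *block* a matching if each prefers the other to the assigned partner. A matching without blocking pairs is *stable*, and one always exists [3].

Knuth [5] studied a local way to repair an unstable matching. A blocking pair marries, and the two deserted partners marry each other. This operation is called a *divorce*. Having observed that divorces can cycle, he asked two questions:

1. Can the divorces always be chosen so that they end in a stable matching?
2. Can this be done with few divorces?

Gusfield and Irving [4] asked more broadly about the structure of the *divorce digraph*, whose vertices are the $n!$ matchings and whose arcs are the divorces. See Manlove [6] for further history.

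The known answers are mostly negative. Tamura [11] and Tan and Su [12] constructed matchings from which stability is unreachable. Chen [2] showed that reachability is NP-hard to decide when the lists may be incomplete. These results use specially designed preferences. They leave open whether the failure is typical. Since a single bad matching among the $n!$ spoils an instance, it might well be.

**Our contributions.** We show that the failure is exceptional. A *random instance* has $2n$ complete lists chosen independently and uniformly. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

**Theorem 1.** *In a random instance, w.h.p. every matching reaches a stable matching by at most*
$$n+O\!\left(\frac{n\log\log n}{\log n}\right)$$
*divorces. There is a randomized polynomial-time algorithm that, w.h.p. over the instance and its coin flips, finds such a sequence for every initial matching.*

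The initial matching may be chosen by an adversary who knows all preferences. In particular, for almost all instances, the process that repeatedly performs a uniformly random divorce stops at a stable matching with probability one, wherever it starts.

The leading constant cannot be improved, even for a typical start.

**Theorem 2.** *In a random instance, w.h.p. all but a $2/n$ fraction of the matchings need more than $n-4\log_2 n$ divorces to reach any stable matching.*

Our methods also describe the divorce digraph of a typical instance.

**Theorem 3.** *In a random instance, w.h.p. the divorce digraph has a strongly connected component with $(1-o(1))\,n!$ vertices, and every stable matching is reachable from this component.*

Completeness of the lists matters. With incomplete lists, a divorce is allowed only if the deserted partners find each other acceptable [2].

**Theorem 4.** *In a random instance, w.h.p. one can declare a single pair mutually unacceptable so that some unstable perfect matching of the resulting instance admits no divorce.*

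All bounds are asymptotic, and we have not optimized the constants.

**Related work.** The closest works are [2, 11, 12]. On the positive side, Tan and Su [12] proved that stability is always reachable for complete lists and $n\le 3$. We know of no earlier result on Knuth's questions for random preferences.

If deserted partners stay single, then stability is always reachable, by a theorem of Roth and Vande Vate [9]. Random choices may take exponential time in that model [1]. Rudov [10] characterized the instances in which, in that model, every stable matching is reachable from every unstable one. Theorems 1 and 3 are average-case counterparts of [9] and [10] for Knuth's original operation.

We use the standard representation of random lists by uniform costs, and two theorems of Pittel [7] stated in Section 2. Lemma 9 is a variant of a theorem of Pittel [8], proved by his method. The four-step pattern in Lemma 4 is modeled on Knuth's cycling example [5].

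**Organization of the paper.** Section 2 collects notation and properties of random instances. Section 3 shows that every matching quickly reaches either stability or many moderately unhappy couples. Section 4 uses such couples to exchange the partners of agents who do not block. Section 5 proves Theorem 1, and Section 6 proves Theorems 2 to 4. Section 7 lists open questions.

## 2 Preliminaries

We assume that $n$ is large, and we put
$$\lambda=\ln n,\qquad \sigma=n^{-0.52},\qquad \tau=n^{-0.49},\qquad g=\lceil\lambda^2\rceil,\qquad \ell=\lfloor\lambda/100\rfloor,$$
$$z=\lceil n^{0.6}\rceil,\qquad K=2\lceil n^{0.9}/2\rceil,\qquad D=n^{0.33}.$$
The *mirror image* of a statement is obtained by exchanging the sexes.

**Swaps and divorces.** We write $uw$ for the pair of a man $u$ and a woman $w$. The pairs of a matching are its *couples*. A *swap* replaces two couples $uw'$, $u'w$ by $uw$, $u'w'$. If $uw$ is blocking, this swap is the *divorce by $uw$*. The four pairs involved form a 4-cycle, which we call the *square* of the divorce.

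To *install* a pair $uw$ means to swap the couples of $u$ and $w$, or to do nothing if $uw$ is already a couple. Installing a pair need not be a divorce.

For matchings $M$ and $T$, let $c(M,T)$ be the number of components of $M\cup T$. Each component is a common couple or an alternating cycle. A swap in $M$ changes $c(M,T)$ by exactly one.

**Costs, cells and boxes.** Every pair $uw$ receives two independent uniform numbers in $[0,1]$: the *cost* $X_{uw}$ of $u$ for $w$, and the cost $Y_{uw}$ of $w$ for $u$. Lower costs are preferred. This generates a random instance. The cost of an agent in a matching is the agent's cost for the partner.

A cost has *level* $i\in\{1,\dots,9\}$ if it lies in $(i/10,(i+1)/10)$. The pair $uw$ lies in the *cell* $\langle i,j\rangle$ if $X_{uw}$ has level $i$ and $Y_{uw}$ has level $j$. A pair in the cell $\langle3,3\rangle$ is a *helper*.

For $a,b>0$, the *box* $G(a,b)$ is the bipartite graph of all pairs with $X_{uw}\le a$ and $Y_{uw}\le b$. Its *area* is $ab$. Put $B=G(\sigma,\sigma)$, and call an agent *sensitive* if it is incident with an edge of $B$.

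**Typical instances.** Pittel [7] proved the following for random instances with $k$ agents on each side, as $k\to\infty$.

* **(P1)** The expected number of stable matchings is $(1+o(1))e^{-1}k\ln k$.
* **(P2)** W.h.p. the ranks that the men give to their partners in the man-pessimal stable matching sum to $(1+o(1))k^2/\ln k$.

**Lemma 1.** *W.h.p. all of the following hold.*

* **(a)** *Every box of area at most $1/(8n)$ has at most $n/2$ edges.*
* **(b)** *Every box of area at most $\lambda^8/n$ has fewer than $n^{0.005}$ 4-cycles.*
* **(c)** *In every box of area at most $n^{-0.98}$, distinct 4-cycles are vertex-disjoint.*
* **(d)** *$G(\sigma,\tau)$ and $G(\tau,\sigma)$ are forests, and $|B|\le 2n^{0.96}$.*
* **(e)** *For any two agents of the same sex, at most $\lambda$ agents have cost at most $\sigma$ for both of them.*
* **(f)** *Let $P,P'$ be sets of $g$ pairs each, with all $2g$ pairs disjoint, and let $C,C'$ be cells. Then some $pq\in P$ and $p'q'\in P'$ have $pq'$ in $C$ and $p'q$ in $C'$.*
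* **(g)** *Every stable matching has at least $n/2$ couples in which both costs are below $0.1$.*

*Proof.* Every box of area at most $\theta<1/2$ is contained in one of the boxes $G(2^{-i},2^{i+1}\theta)$ with $0\le i\le\lceil\log_2(1/\theta)\rceil$. So for (a)–(c) it suffices to consider $O(\lambda)$ random bipartite graphs with edge probability at most $2\theta$.

For (a), each graph has at most $n/4$ edges in expectation, and Chernoff's bound applies. For (b), the expected total number of 4-cycles is $O(\lambda^{33})$. For (c), two distinct 4-cycles with a common vertex span $v\le7$ vertices and at least $v+1$ edges. The expected number of such subgraphs is $O(\lambda n^{-0.84})$.

For (d), the expected number of cycles in $G(\sigma,\tau)$ is at most $\sum_{k\ge2}(n\sigma\tau)^{2k}=o(1)$, and $|B|$ is binomial with mean $n^{0.96}$. Property (e) fails with probability at most $2n^2(n\sigma^2)^{\lambda}$. Property (f) fails with probability at most $81n^{4g}(1-10^{-4})^{g^2}$.

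For (g), w.h.p. every agent has cost below $0.1$ for at least $n/20$ agents. By (P2), only $O(n/\lambda)$ men then have cost at least $0.1$ in the man-pessimal stable matching. No man is worse off in any other stable matching. The same argument applies to the women. ∎

From now on, deterministic arguments assume the properties in Lemma 1.

## 3 Escaping from an arbitrary matching

The hardest starts are nearly stable, since they offer few divorces. A union bound over all $n!$ matchings is too weak for them. We instead use (P1) to show that there are few matchings whose instability is confined to a few couples.

A *split* of a matching is a partition into a nonempty set $A$ of *active* couples and a set $N$ of *resting* couples. The split is *tame* if $|A|\ge n/\lambda$, or if no two resting agents form a blocking pair. Tameness is preserved when we make a couple active. It is also preserved when we perform a divorce and make both new couples active.

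For a set $F$ of couples, let $x(F)$ be the total cost of its men and $y(F)$ the total cost of its women.

**Lemma 2.** *W.h.p. the following statement and its mirror image hold. Let $(A,N)$ be a tame split of a matching $M$, let $A'\subseteq A$ satisfy $x(A')\,y(N)\ge|A|\lambda^3$, and let $C$ be $\langle3,3\rangle$ or $\langle9,9\rangle$. Then some man $u$ of $A'$ and some woman $w$ of $N$ form a blocking pair such that $X_{uw}$ is at least half of the cost of $u$ in $M$, and the pair $M(w)M(u)$ lies in $C$.*

*Proof.* Fix $(A,N)$ with $|A|=k$. Reveal all costs between active agents and all costs between resting agents. This determines whether the split is tame. It also determines the costs $x_u$ and $y_w$ of all agents in $M$.

For $u$ in $A'$ and $w$ in $N$, the required event has probability $x_uy_w/200$. It depends only on the unrevealed pairs $uw$ and $M(w)M(u)$, and these are different for different $(u,w)$. So a given $A'$ satisfying the hypothesis fails for a given $C$ with probability at most $e^{-k\lambda^3/200}$.

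There are at most $n^{2k}$ choices for $A$. If $k<n/\lambda$, the expected number of $N$ that make the split tame is at most $n^2$, by (P1). Otherwise there are at most $n^n\le e^{k\lambda^2}$ choices for $N$. In both cases, the expected number of tame splits with $|A|=k$ is at most $e^{2k\lambda^2}$. The total failure probability is therefore at most
$$\sum_{k\ge1}4\cdot2^k\,e^{2k\lambda^2-k\lambda^3/200}=o(1).\qquad ∎$$

**Lemma 3.** *W.h.p. every matching reaches, within $2n/\lambda$ divorces, a matching that is stable or contains $z$ helpers.*

*Proof.* Assume the conclusion of Lemma 2, and let $M$ be unstable. We first produce agents whose costs are unusually high for $M$. We then apply Lemma 2 repeatedly.

*Thresholds.* Let $a$ be the $\lceil n/4\rceil$-th largest cost of a man in $M$, and put $b=1/(8an)$. At least $n/4$ women have cost at least $b$. Otherwise more than $n/2$ couples would lie in $G(a,b)$, contrary to Lemma 1(a). From here on we use only the symmetric facts that $ab=1/(8n)$, that at least $n/4$ men have cost at least $a$, and that at least $n/4$ women have cost at least $b$.

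An *$L$-outlier* is a man of cost above $La$ or a woman of cost above $Lb$. The edges of a square are the couples before and after its divorce. Hence:

> $(*)$ If a square is not contained in $G(La,Lb)$, then one of its four agents is an $L$-outlier before or after the divorce.

*Finding outliers.* Greedily select divorces of $M$ with vertex-disjoint squares, until there are $\lceil n/\lambda\rceil$ of them or no further one exists. Let $j\ge1$ be their number. Making their $2j$ couples active gives a tame split. Any subset of the selected divorces can be performed, and the split stays tame.

**Case 1: $j\ge2n^{0.005}$.** Put $L=\lambda^4$. By Lemma 1(b), at least $j/2$ of the squares are not contained in $G(La,Lb)$. By $(*)$, performing a suitable subset of the divorces yields at least $j/4$ active $L$-outliers of the same sex. Here $|A|=2j$.

**Case 2: $j<2n^{0.005}$.** Put $L=n^{0.01}$. If some selected square is not contained in $G(La,Lb)$, then $(*)$ gives an active $L$-outlier after at most one divorce.

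Otherwise, perform all $j$ divorces. If the result is stable, we are done. If not, take a blocking pair and let $Q$ be the square of its divorce. The pair contains an active agent, so $Q$ meets a selected square $Q'$.

We have $Q\ne Q'$. Indeed, each old couple of $Q'$ contains an agent who has just improved, so neither old couple blocks now. By Lemma 1(c), the square $Q$ is not contained in $G(La,Lb)$. Make both of its couples active and apply $(*)$. Thus Case 2 ends with an active $L$-outlier and $|A|\le4n^{0.005}+1$.

*Creating helpers.* By symmetry, assume that the outliers found are men. Let $s_0$ and $k_0$ be the current values of $x(A)$ and $|A|$, and put $t=nb/5=1/(40a)$. Each outlier contributes at least $L/40$ to $s_0t$. Also $La<1$, because costs are at most one. In both cases we get
$$s_0t\ge k_0\lambda^3\qquad\text{and}\qquad t\ge10\lambda^3.\tag{1}$$

We now apply Lemma 2 a total of $3z$ times. Each time we perform the divorce and make both new couples active, so $|A|$ grows by one. Throughout, $|A|=o(n)$, and resting women keep their costs from $M$. Hence $y(N)\ge t$.

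In the first $2z$ applications, take $A'=A$ and $C=\langle9,9\rangle$. The cost of the blocking man drops by at most $1/2$, and a man of cost above $0.9$ becomes active. After $i$ applications we have $x(A)\ge s_0+0.4i$ and $|A|=k_0+i$. By (1), the hypothesis of Lemma 2 remains true.

In the last $z$ applications, take $C=\langle3,3\rangle$, so that the deserted partners form a helper. Let $A'$ consist of all active couples other than the helpers created in this way. These helpers are then never touched again. Each application lowers $x(A')$ by at most $1/2$. So $x(A')\ge s_0+0.3z$ and $|A|\le k_0+3z$, and (1) again gives the hypothesis.

We end with $z$ helpers after at most $j+1+3z\le2n/\lambda$ divorces. ∎

## 4 Simulating swaps by divorces

We now use helpers to carry out swaps that are not divorces. An agent is temporarily replaced by a stand-in from a helper. The stand-in changes partners, and the agent then takes the stand-in's place. All helpers are restored, so they can be used again.

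A *key* for a man $u$ consists of two disjoint helpers $pq$ and $p'q'$, not containing $u$, such that

* $X_{uq'}<\sigma/2<X_{uq}<\sigma$, and both $Y_{uq}$ and $Y_{uq'}$ have level 2;
* $pq'$ lies in $\langle4,1\rangle$ and $p'q$ lies in $\langle4,4\rangle$.

Keys for women are defined by the mirror image, and the mirror image of the next lemma holds for them.

**Lemma 4.** *Let $(pq,p'q')$ be a key for a man $u$.*

1. *(Opening.) If a matching contains $pq$ and a couple $uw$ with $X_{uw}>\sigma$, then one divorce replaces these couples by $uq$ and $pw$.*
2. *(Closing.) If a matching contains $uq$, $p'q'$ and a couple $p\tilde w$ with $X_{p\tilde w}>1/2$, then three divorces replace these couples by $u\tilde w$, $pq$ and $p'q'$.*

*Proof.* The first row of the table is the opening, and the other rows are the closing.

| Blocking pair | The man's cost drops | The woman's cost drops | New couples |
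|---|---|---|---|
| $uq$ | from above $\sigma$ to below $\sigma$ | level 3 to level 2 | $uq,\ pw$ |
| $uq'$ | from above $\sigma/2$ to below $\sigma/2$ | level 3 to level 2 | $uq',\ p'q$ |
| $pq'$ | from above $1/2$ to level 4 | level 2 to level 1 | $pq',\ u\tilde w$ |
| $pq$ | level 4 to level 3 | level 4 to level 3 | $pq,\ p'q'$ |

∎

Let $S$ be a set of agents and $pq$ a pair disjoint from $S$. The *link* of $pq$ to a man $u\in S$ is the pair $uq$. Its link to a woman $w\in S$ is the pair $pw$. A *type* for $S$ selects an *owner* in $S$ and prescribes the links as follows.

* In the link to the owner, the owner's cost lies in a prescribed one of the intervals $(0,\sigma/2)$ and $(\sigma/2,\sigma)$. The other cost has level 2.
* Every other link lies in a prescribed cell.

A fixed pair disjoint from $S$ has a given type with probability
$$(\sigma/20)\cdot100^{1-|S|}.\tag{2}$$
A set $P$ of disjoint helpers *serves* $S$ if, for every type, at least $8g$ members of $P$ are disjoint from $S$ and have this type.

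**Lemma 5.** *Suppose that a matching contains two couples $u_1w_1,u_2w_2\notin B$ and a set of helpers that serves $S=\{u_1,w_1,u_2,w_2\}$. Then nine divorces have the net effect of swapping these two couples and changing nothing else.*

*Proof.* Each of the two couples has an agent of cost above $\sigma$. By symmetry, let these agents be $u_1$ and $v\in\{u_2,w_2\}$.

We choose four distinct helpers, forming a key $(p_1q_1,p_1'q_1')$ for $u_1$ and a key $(p_2q_2,p_2'q_2')$ for $v$. We require that $p_1w_2$ and $p_1q_2$ lie in $\langle5,5\rangle$. All links of the four helpers that are not yet prescribed must lie in $\langle6,6\rangle$.

The conditions on the links amount to four types. So there are four disjoint sets of $2g$ candidates, one for each role. By Lemma 1(f), fewer than $g$ candidates for $p_1q_1$ fail to form a key with some candidate for $p_1'q_1'$. The same holds for $p_2q_2$. One more application of Lemma 1(f), to the remaining candidates, puts $p_1q_2$ in $\langle5,5\rangle$.

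Open both keys.

If $v=u_2$, this creates $p_1w_1$ and $p_2w_2$, both in $\langle6,6\rangle$. So $p_1w_2$ blocks, and its divorce creates $p_1w_2$ and $p_2w_1$. Closing both keys gives $u_1w_2$ and $u_2w_1$.

If $v=w_2$, opening creates $p_1w_1$ and $u_2q_2$, both in $\langle6,6\rangle$. So $p_1q_2$ blocks, and its divorce creates $p_1q_2$ and $u_2w_1$. Closing the first key gives $u_1q_2$, which lies in $\langle6,6\rangle$. Closing the second key then gives $u_1w_2$.

In both cases we used $2+1+6$ divorces and restored all four helpers. ∎

## 5 Reaching a stable matching

The helpers from Lemma 3 depend on the adversary's matching, and they may fail to serve some sets. We use them to build a special set of helpers that serves every small set and is easy to dissolve. With this set we construct a chosen stable matching, at about one divorce per couple.

### 5.1 Reserves

A *reserve* for a stable matching $T$ is a set $H$ of $K$ disjoint helpers with the following properties.

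* **(R1)** $H$ arises from $K$ couples of $T$, all with both costs below $0.1$, by grouping them in twos and swapping each group.
* **(R2)** No agent of $H$ is sensitive.
* **(R3)** For every set $S$ of at most $\ell$ agents and every type for $S$, at least $D$ members of $H$ are disjoint from $S$ and have this type.

If a matching contains $H$, then each of the $K$ couples of $T$ in (R1) blocks it. So $K/2$ divorces turn $H$ into these couples. We call this *dissolving* $H$.

**Lemma 6.** *W.h.p. every stable matching has a reserve.*

*Proof.* Fix a matching $T$. Condition on the costs of its couples, on the graph $B$, and on $T$ being stable. These conditions constrain each remaining pair separately, so the pairs stay independent. A pair $uw\notin T\cup B$ is now uniform on
$$[0,1]^2\setminus\big([0,x_u]\times[0,y_w]\ \cup\ [0,\sigma]^2\big),$$
where $x_u$ and $y_w$ are the costs in $T$.

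Call a couple of $T$ *eligible* if both its costs are below $0.1$ and neither of its agents is sensitive. By Lemma 1(d,g), we need only consider conditionings with at least $n/3$ eligible couples.

Consider a pair outside $T$ that contains an agent of an eligible couple. This agent's cost is below $0.1$ throughout the removed region. Hence any region in which this cost exceeds $0.1$ has conditional probability at least its area.

Group the eligible couples in twos, in index order. Swapping a group yields two helpers with probability at least $10^{-4}$, independently of the other groups. So at least $K/2$ groups succeed, except with probability $e^{-\Omega(n)}$. Let $H$ come from the first $K/2$ of them. Then (R1) and (R2) hold.

Fix $S$ with $|S|\le\ell$, and fix a type. At least $K-2\ell$ members of $H$ come from groups disjoint from $S$. Their links to $S$ are distinct and have not been examined in the choice of $H$. By (2), each of these members has the type with probability at least $\sigma\,100^{-\ell}\ge n^{-0.567}$, independently. The expected number with the type is at least $n^{0.333}/2\ge8D$. So fewer than $D$ have it with probability at most $e^{-D}$.

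There are $e^{O(\lambda^2)}$ sets and types. Thus the conditional failure probability is at most $e^{-D/2}$. Summing over $T$ and using (P1) gives a total of at most $n^2e^{-D/2}=o(1)$. ∎

The result of installing all pairs of $H$ in a matching $M$ does not depend on the order. To see this, start at a man not covered by $H$ and follow edges of $M$ and $H$ alternately, until you reach a woman not covered by $H$. Installing a pair of $H$ does not change the ends of this path, so these two agents end up together.

**Lemma 7.** *W.h.p. the following holds for every reserve $H$ and every matching $M$ that contains $z$ helpers. The result of installing $H$ in $M$ is reachable from $M$ within $9K$ divorces.*

*Proof.* We first show that no set of $z$ helpers fails to serve too many disjoint sets.

**Claim 1.** *W.h.p., for every set $P$ of $z$ disjoint helpers and all pairwise disjoint four-element sets $S_1,\dots,S_z$ of agents not covered by $P$, the set $P$ serves some $S_i$.*

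*Proof of Claim 1.* Fix any $z$ disjoint pairs and sets $S_1,\dots,S_z$. By (2), the expected number of these pairs with a given type for $S_i$ is $\Omega(z\sigma)=\Omega(n^{0.08})$. So some type for $S_i$ occurs fewer than $8g$ times with probability $e^{-\Omega(n^{0.08})}$. These events are independent for different $i$, because they concern different links. There are only $e^{O(z\lambda)}$ choices of the pairs and sets. ⋄

Let $Z$ be the set of pairs of $H$ that are currently missing. The *request* of a pair in $Z$ is the set of four agents in the two couples that must be swapped to install it. By (R2), neither of these couples lies in $B$. Every couple, and hence every agent, belongs to at most two requests.

If helpers in the current matching serve a request, then Lemma 5 installs its pair by nine divorces. This destroys no pair of $H$. It remains to find a served request at every step.

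*Phase 1: $|Z|\ge5z$.* Let $P$ be a set of $z$ helpers in $M$. At most $2z$ requests meet $P$. Each request meets at most two others, so $z$ of the remaining requests are pairwise disjoint. By Claim 1, the set $P$ serves one of them. Carrying out this request leaves $P$ intact.

*Phase 2: $0<|Z|<5z$.* Suppose that $H\setminus Z$ serves no request. By (R3), every request then has a type that is taken by at least $D-8g\ge D/2$ pairs of $Z$. The owner of this type has cost at most $\sigma$ for an agent in each of these pairs.

There are at least $|Z|/2$ distinct such owners, and at least $|Z|/4$ of them have the same sex. Take
$$r=\min\{\lceil|Z|/4\rceil,\ \lfloor D/(2\lambda)\rfloor\}$$
of the latter. By Lemma 1(e), the sets of pairs belonging to two of them have at most $\lambda$ common members. Therefore
$$|Z|\ \ge\ \frac{rD}{2}-\binom r2\lambda\ \ge\ \frac{rD}{4}\ \ge\ \min\Big\{\frac{|Z|D}{16},\frac{D^2}{9\lambda}\Big\}.$$
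Both terms of the minimum exceed $|Z|$, since $D^2=n^{0.66}$ and $|Z|<5z$. This is a contradiction. ∎

### 5.2 Building the target

**Lemma 8.** *Let $T\subseteq G(\tau,\tau)$ be a stable matching, and let $M$ contain a reserve $H$ for $T$. Then $T$ is reachable from $M$ within $n+4c(M,T)+4n/(\ell-2)$ divorces.*

*Proof.* Both $M$ and $T$ match the agents of $H$ among themselves. We first make the matchings agree on the other agents, and then dissolve $H$. We keep writing $M$ for the current matching.

If a couple of $T$ outside the agents of $H$ blocks $M$, perform its divorce. This creates a couple of $T$ and destroys none.

If there is no such couple, take an alternating cycle of $M\cup T$ outside the agents of $H$. Label it so that $u_{i-1}w_i\in M$ and $u_iw_i\in T$ for $1\le i\le k$, where $u_k=u_0$ and $k\ge2$. We use the standard argument for the opposed interests of the two sexes [4, 5].

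Suppose that $u_i$ prefers $T$ to $M$. Since $u_iw_i$ does not block $M$, the woman $w_i$ prefers $M$. Since $u_{i-1}w_i$ does not block $T$, the man $u_{i-1}$ prefers $T$. Continuing around the cycle, all its men prefer $T$ and all its women prefer $M$. If instead all its men prefer $M$, then all its women prefer $T$, because $T$ is stable. By symmetry, assume the first alternative.

Some man of the cycle has cost above $\sigma$ in $M$. Otherwise every edge of the cycle would have $X\le\sigma$ and $Y\le\tau$, contrary to Lemma 1(d). Relabel so that this man is $u_0$.

Put $h=\min\{\ell-2,k-1\}$ and $S=\{u_0,w_1,\dots,w_{h+1}\}$. By (R3) and Lemma 1(f), the reserve contains a key $(pq,p'q')$ for $u_0$ such that $pw_1,\dots,pw_{h+1}$ all lie in $\langle6,6\rangle$. Perform the following *run*.

1. Open the key. This creates $pw_1$.
2. For $i=1,\dots,h$, perform the divorce by $u_iw_i$, which also creates $pw_{i+1}$. This pair blocks because $u_i$ prefers $T$, and because the cost of $w_i$ drops from level 6 to at most $\tau$.
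3. Close the key. This creates $u_0w_{h+1}$ and restores $H$.

A run uses $h+4$ divorces, creates at least $h$ couples of $T$, and destroys none. It either removes its cycle or creates $\ell-2$ couples of $T$.

Neither a single divorce as above nor a run increases the number of alternating cycles. So there are at most $c(M,T)+n/(\ell-2)$ runs, where $c(M,T)$ is evaluated at the start. Apart from four divorces per run, every divorce creates a new couple of $T$. This includes the divorces that dissolve $H$. The bound follows. ∎

### 5.3 Choosing the target

We need a stable matching $T\subseteq G(\tau,\tau)$ with $c(M,T)=o(n)$. No single $T$ works for all $M$, so we prepare several. To *restrict* the instance to a graph means to declare all pairs outside the graph unacceptable. Stable matchings of a restricted instance may be partial, and every agent prefers any acceptable partner to being single.

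**Lemma 9.** *Fix $a,b\le1$ with $ab=\lambda^4/n$. With probability $1-n^{-\omega(1)}$, every stable matching of the instance restricted to $G(a,b)$ is perfect, and hence stable in the whole instance.*

*Proof.* A perfect matching inside $G(a,b)$ is not blocked by any pair outside this box. So only perfection needs a proof. Put $\theta=ab$.

The unmatched agents of a stable partial matching span no edge. So more than $n/2$ men are unmatched with probability at most $4^ne^{-\theta n^2/4}$.

Now fix a partial matching with $r=n-k$ couples, where $1\le k\le n/2$. It lies in the box with probability $\theta^r$. Given this, the rescaled costs $x_i=X/a$ and $y_i=Y/b$ of its couples are independent and uniform in $[0,1]$. Give unmatched agents the rescaled cost 1. Any other pair, whose agents have rescaled costs $x$ and $y$, is acceptable and blocking with probability $\theta xy$, independently.

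Put $s=k+\sum_{i\le r}y_i$. The conditional probability of stability is at most
$$\exp\Big(-\theta ks-\theta\sum_{i\le r}x_i(s-y_i)\Big).$$
Integrating over each $x_i$ gives a factor of at most $1/(\theta(s-y_i))$. We have $y_i\le s/2$, and $1-\xi\ge4^{-\xi}$ on $[0,1/2]$. Hence $\prod_i(s-y_i)\ge s^r/4$.

The density of $s$ is at most $(s-k)^{r-1}/(r-1)!$. So the partial matching lies in the box and is stable there with probability at most
$$\frac{4}{(r-1)!}\int_k^n e^{-\theta ks}\Big(1-\frac ks\Big)^{r-1}\frac{ds}{s}\ \le\ \frac{4n}{(r-1)!}\,e^{-2k\sqrt{\theta(r-1)}}\ \le\ \frac{4n}{(r-1)!}\,e^{-k\lambda^2}.$$
There are at most $n^{2k}r!$ such partial matchings, and $\sum_{k\ge1}4n^{2k+2}e^{-k\lambda^2}=n^{-\omega(1)}$. ∎

Put
$$m=\Big\lfloor\frac{\lambda}{700\ln\lambda}\Big\rfloor,\qquad \varepsilon=\frac{2000\ln\lambda}{\lambda},\qquad a_i=n^{-1/2}\lambda^{7i},\qquad b_i=\frac{\lambda^4}{na_i}.$$
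For $1\le i\le m$ we have $a_i,b_i\le\tau$. Let $T_i$ be the man-optimal stable matching of the instance restricted to $G(a_i,b_i)$. By Lemma 9, w.h.p. all $T_i$ are stable matchings of the whole instance, and they lie in $G(\tau,\tau)$.

**Lemma 10.** *W.h.p. every matching $M$ satisfies $c(M,T_i)<\varepsilon n$ for some $1\le i\le m$.*

*Proof.* The rectangles $R_i=(a_{i-1},a_i]\times[0,b_i]$ are disjoint, and each has area at most $\lambda^4/n$. The box $G(a_{i-1},b_i)$ has $n\lambda^{-3}$ edges in expectation. So w.h.p. each of these $m$ boxes has at most $n/\lambda$ edges. Then each $T_i$ has at least $n'=\lceil n-n/\lambda\rceil$ couples whose costs lie in $R_i$.

A failure would therefore give matchings $M,N_1,\dots,N_m$ and subsets $N_i'\subseteq N_i$ of size $n'$, such that $c(M,N_i)\ge\varepsilon n$ and all pairs of $N_i'$ have costs in $R_i$. We bound the expected number of such tuples.

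The number of permutations of $n$ elements with $k$ cycles is the coefficient of $x^k$ in $x(x+1)\cdots(x+n-1)$. It is at most $\binom nk n^{n-k}$. So for a given $M$ there are at most $4^nn^{n-\varepsilon n}$ choices for each $(N_i,N_i')$.

If two of the sets $N_i'$ share a pair, the tuple has probability zero. Otherwise its probability is at most $(\lambda^4/n)^{n'm}\le(e\lambda^4/n)^{nm}$. The expected number is thus at most
$$n^n\big(4e\lambda^4n^{-\varepsilon}\big)^{nm}\ \le\ n^n\lambda^{-1995nm}\ \le\ n^{-n},$$
where we used $m\ge\lambda/(800\ln\lambda)$. ∎

*Proof of Theorem 1.* W.h.p. the conclusions of all the lemmas above hold simultaneously. Let $M_0$ be any matching. By Lemma 3, within $2n/\lambda$ divorces we reach a stable matching or a matching $M_1$ with $z$ helpers.

In the second case, choose $T=T_i$ with $c(M_1,T)<\varepsilon n$ by Lemma 10. Take a reserve $H$ for $T$ by Lemma 6. By Lemma 7, at most $9K$ divorces lead to a matching $M_2\supseteq H$, and $c(M_2,T)\le\varepsilon n+9K$. Lemma 8 then leads to $T$. The total number of divorces is at most
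$$\frac{2n}{\lambda}+9K+n+4(\varepsilon n+9K)+\frac{4n}{\ell-2}\ =\ n+O\Big(\frac{n\ln\lambda}{\lambda}\Big).$$

For the algorithm, generate costs from the given lists. For each agent, draw $n$ uniform numbers, sort them, and assign them in the order of the list. On a random instance, this yields the distribution of Section 2.

The matchings $T_i$ come from the Gale–Shapley algorithm [3], and the proof of Lemma 6 constructs their reserves. Every other step is a greedy selection or a search through polynomially many candidates for a blocking pair, a request, a cycle or at most four helpers. Each test compares a cost with a threshold that depends on $n$ and at most one other cost. So w.h.p. $O(\log n)$ bits per cost decide all tests. ∎

## 6 The divorce digraph and the limits of Theorem 1

### 6.1 The number of divorces

*Proof of Theorem 2.* Since $c(T,T)=n$, reaching $T$ from $M$ takes at least $n-c(M,T)$ divorces. For a fixed $T$ and a uniformly random $M$, the mean of $2^{c(M,T)}$ is $n+1$. So the fraction of matchings $M$ with $c(M,T)\ge4\log_2n$ is at most $(n+1)/n^4$. By (P1) and Markov's inequality, w.h.p. there are at most $n^2$ stable matchings. A union bound over them gives the fraction $2/n$. ∎

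### 6.2 The giant component

*Proof of Theorem 3.* Fix two matchings $M$ and $M'$, and fix a sequence of fewer than $n$ swaps from $M$ to $M'$. Then draw the costs.

At most $3n$ pairs occur as couples in the sequence. So with probability at least $1-3n\sigma^2=1-o(1)$, none of them lies in $B$.

Consider one swap, with set $S$ of four agents, and one type for $S$. Each of the other $n-2$ couples is a helper of this type with probability $\Omega(\sigma)$, independently. Hence, except with probability $ne^{-\Omega(n^{0.48})}$, the helpers present serve $S$ at every swap of the sequence.

By Lemma 5, the matching $M'$ is reachable from $M$ with probability $1-o(1)$, uniformly in $M$ and $M'$. By Markov's inequality, w.h.p. a $1-o(1)$ fraction of all ordered pairs of matchings are mutually reachable. This fraction equals $\sum_C(|C|/n!)^2$, summed over the strongly connected components $C$. It is at most $\max_C|C|/n!$. So one component has $(1-o(1))n!$ vertices.

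It now suffices to show that w.h.p. every stable matching is reachable from at least half of all matchings. A fixed matching has fewer than $z$ helpers with probability $e^{-\Omega(n)}$. So w.h.p. at least $90\%$ of the matchings contain $z$ helpers. Fix an instance with this property and the properties in Lemmas 1, 6 and 7.

Let $T$ be stable, with reserve $H$. Order the couples of $T$ outside the agents of $H$ so that those with a sensitive agent come first. Starting from a uniformly random matching $M$, install $H$ and then install these couples in order.

Installing a fixed pair in a uniformly random matching of $k$ couples leaves the other agents uniformly matched, because every outcome has exactly $k$ preimages. So at every step, the agents not yet treated are uniformly matched.

Suppose that $uw$ is about to be installed. If neither agent is sensitive, then neither of their current couples lies in $B$. Otherwise at least $n-K-2|B|\ge n/2$ couples are still untreated. In either case, one of the two couples lies in $B$ with probability at most
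$$2(\deg_Bu+\deg_Bw)/n.$$
These probabilities sum to at most $4|B|/n=o(1)$.

So for at least $80\%$ of the matchings $M$, there are $z$ helpers at the start, and no swap after the installation of $H$ breaks a couple in $B$. For such $M$, Lemma 7 installs $H$ by divorces. By (R3), the reserve serves all later swaps, so Lemma 5 realizes them by divorces. Dissolving $H$ gives $T$. ∎

### 6.3 One unacceptable pair

*Proof of Theorem 4.* We find a matching with exactly one blocking pair. Let $G=G(a_1,b_1)$. For each pair $e$, let $N_e$ be a stable matching of the instance restricted to $G-e$.

This restricted instance is distributed like the restriction to $G$, conditioned on $e\notin G$. The latter event has probability at least $1/2$. So by Lemma 9 and a union bound, w.h.p. every $N_e$ is perfect. Then $e$ is the only pair that can block $N_e$ in the whole instance.

Put $\eta=n^{-0.9}$. The box $G(\eta,\eta)$ has $n^{0.2}$ edges in expectation, and w.h.p. it is nonempty. The expected number of its edges that meet another edge of $G(\eta,\tau)\cup G(\tau,\eta)$ is $O(n^{0.2}\cdot n\eta\tau)=o(1)$. So w.h.p. we can choose $e=uw\in G(\eta,\eta)$ that meets no such edge.

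Since $N_e\subseteq G(\tau,\tau)-e$, both $u$ and $w$ have cost above $\eta$ in $N_e$. Thus $e$ is the unique blocking pair of $N_e$.

Now declare the pair $N_e(w)N_e(u)$ unacceptable. The matching $N_e$ remains perfect and is still blocked only by $e$, but the divorce by $e$ is no longer allowed. ∎

## 7 Open questions

Theorems 1 and 2 determine the worst-case number of divorces in a random instance only up to a lower-order term. Is the truth $n+O(1)$?

Theorem 3 shows that almost every start reaches every stable matching. How many starts are exceptional?

Our proof uses uniformity in an essential way through (P1), which limits the number of nearly stable matchings. It would be interesting to know which correlated preference models also give a positive answer to Knuth's questions.
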